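# PulseScale SGD: Near-Optimal Learning Rate Scaling Past the Critical Batch Size in Smooth PL Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Large-batch training aims to obtain the model of a small-batch run in fewer iterations. The speed-up is commonly expected to stop at a critical batch size. We determine what learning rates alone can achieve in a smooth, possibly non-convex Polyak–Łojasiewicz (PL) valley. The reference run makes $T$ steps of SGD with learning rate $T^{-1/2}$, and the valley floor has a slope of the same order. With $S$ batches per step, we require every smooth metric of the trained model to keep its expectation up to $O(\delta)$. For small $\delta\ge T^{-1/8}$ and all $S\le\delta^2T$, the best worst-case speed-up has order

$$\min\Big\{S,\ \max\big\{(\delta S)^{1/2}T^{1/4},\ \delta S\big\}\Big\},$$

up to a factor $1+\delta\log T$. The speed-up is first linear in $S$, then grows as a square root, and then becomes linear again. An explicit schedule attains it. The lower bound covers every rule for plain SGD that chooses each learning rate before seeing the current batch. We also analyze AdaScale, with exact moments at the current iterate and noise normal to the valley floor. Its time-averaged loss obeys the single-batch law at all scales $S=o(T)$, but its speed-up is only $O(\sqrt T)$.

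## 1 Introduction

Data parallelism reduces the variance of a stochastic gradient. To turn this reduction into shorter training, one must change the learning rate, and the change should not alter the model that training produces.

Johnson et al. (2020) proposed AdaScale for this purpose. They proved that it keeps the single-batch convergence bound under the PL condition. They observed that its training curves nearly coincide across batch sizes, and they asked whether another algorithm could reach similar model quality in substantially fewer iterations.

A bound on the training loss cannot settle this question for an over-parameterized model. Such a model has a manifold of nearly equivalent minimizers, whose validation metrics can differ greatly. Gradient noise helps decide which of them SGD selects (Blanc et al., 2020; Li et al., 2022). A scaling rule should therefore preserve the distribution of the trained model. Linear scaling does so while the scaled learning rate remains small. In our setting this means $S\ll\sqrt T$, and constant steps lose stability when $S$ is of order $\sqrt T$.

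We show that the model can be preserved far beyond this point, and we determine the cost. At accuracy $\delta$, the optimal speed-up has three regimes.

| Scale | Speed-up $\bar r^\star(S,\delta)$ |
|---|---|
| $1\le S\le\delta\sqrt T$ | $S$ |
| $\delta\sqrt T\le S\le\sqrt T/\delta$ | $(\delta S)^{1/2}\,T^{1/4}$ |
| $\sqrt T/\delta\le S\le\delta^2T$ | $\delta S$ |

The upper bound holds on every valley satisfying the assumptions of §2, with general noise covariance. The lower bound holds on one such valley in four dimensions. They match up to constants in the first two regimes, and also in the third when $\delta\le1/\log T$. Otherwise they differ by at most a factor $1+\delta\log T$.

The schedule, which we call PulseScale, repeats a short warm-up, plateau and decay, with one very large step between repetitions. For fixed $\delta$ and $S$ near $\delta^2T$, it replaces the $T$ single-batch steps by $O(\log T)$ steps.

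## 2 Problem formulation

Let $\eta=T^{-1/2}$. The training objective on $\mathbb R^d$ is $F+\eta G$. The function $F\ge0$ forms the walls of a valley with floor $M=\{F=0\}$. The function $G$ gives the floor a slope, which may come from weak signal in the data or from regularization. We use the factor $T^{-1/2}$ because this is the smallest slope that $T$ noisy gradients can resolve.

A batch $x$ gives the gradient

$$\nabla F(w)+\eta\nabla G(w)+\xi(w,x),\qquad \mathbb E\,\xi=0,\quad \mathbb E\,\xi\xi^\top=\Sigma(w)=B(w)B(w)^\top .$$

At scale $S$, SGD averages $S$ independent gradients into $\bar g_t$ and sets

$$w_{t+1}=w_t-h_t\bar g_t,\qquad t=0,\dots,N-1. \tag{1}$$

The *single-batch run* $w^{(1)}$ has $S=1$, $h_t=\eta$ and $N=T$. Following Johnson et al., we call $\tau_t=\sum_{k<t}h_k/\eta$ the scale-invariant iteration.

The problem $(F,G,\xi,w_0)$ stays fixed as $T$, $S$ and $\delta$ vary. We assume that $F$ is smooth, that $F(w_0)\le F_0/2$ for some $F_0>0$, and that the following hold on $\{F<2F_0\}$.

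**Assumption 1 (PL walls).** For some $\alpha>0$, we have $|\nabla F|^2\ge2\alpha F$.

The gradient flow of $F$ from $w$ then converges to a point $\Phi(w)\in M$.

**Assumption 2 (Smoothness).** The maps $F,G,B,\Phi$ are smooth, and their derivatives of each positive order are bounded.

**Assumption 3 (Bounded noise).** The norm $|\xi(w,x)|$ is bounded.

Smoothness of $\Phi$ follows from smoothness of $F$ and the PL condition (Falconer, 1983; Rebjock and Boumal, 2024). The condition on $\Phi$ only asks for uniformity along the valley. We assume neither convexity nor any relation between $\Sigma$ and the Hessian.

Write $\mathcal U=\{F<F_0\}$. Our assumptions are local, so the single-batch run and the algorithms we analyze are halted if they leave $\mathcal U$. For the runs in Theorem 1 this has probability $O(\delta)$, so the convention is immaterial for bounded metrics.

Let $\hat F$ be a smooth nondecreasing function of $F$ that equals $F$ on $\mathcal U$ and is constant where $F\ge3F_0/2$. Let $\beta\ge\max\{1,\alpha\}$ be a Lipschitz constant of $\nabla\hat F$.

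**Definition 1.** A **metric** is a smooth function $\varphi:\mathbb R^d\to\mathbb R$ whose derivatives all have at most polynomial growth.

A smooth validation loss or a prediction at a test input is a typical metric. The algorithm is not told which metric will be used.

**Definition 2.** A **learning rate rule** runs (1) up to a bounded stopping time $N$, choosing each $h_t\ge0$ before the batches of step $t$ are drawn. It may use all past observations, independent randomness, and full knowledge of the problem.

## 3 PulseScale algorithm

### 3.1 Intuition from three sums

Motion along the floor depends on the learning rates through three sums:

$$D_t=\eta\sum_{k<t}h_k,\qquad Q_t=\frac1S\sum_{k<t}h_k^2,\qquad \sum_{k<t}h_k^2|\nabla F(w_k)|^2 .$$

The *drift clock* $D$ measures progress down the slope. The *noise clock* $Q$ measures diffusion and the implicit bias caused by noise. The third sum, the *distortion*, measures the bias caused by taking finite steps on curved walls. The single-batch run has $D=Q$, ends at $D=1$, and has distortion $O(\eta)$. To preserve its model, we keep the clocks together and the distortion below $\delta$.

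Put $s=S\eta$. A constant learning rate $h$ keeps the clocks together only if $h=s$, which is linear scaling. A stable constant rate holds $|\nabla F|^2$ near $h/S$, so its total distortion is about $h^2/s$. This limits linear scaling to $s\lesssim\delta$.

The clocks need not agree at every step, however. We can train at $h\approx\sqrt{s\delta}$ and supply the missing noise with occasional large steps, or *pulses*. This gives the square-root regime. Once $s>1/\delta$, the pulses can supply nearly all of the drift too, and the speed-up is linear again.

A pulse is far above the stability threshold. We precede it with a decay, so that it amplifies almost no gradient. We follow it with a warm-up, so that the iterate returns to the floor in about $1/\delta$ short moves.

### 3.2 PulseScale definition

Let $n=\lceil1/\delta\rceil$ and $j_0=\lceil4\beta/\alpha\rceil$. The list $\mathrm{ramp}(h,\ell)$ consists of

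- a warm-up, with rates $4/(\alpha j)$ for $j=n,n-1,\dots,j_0$;
- a plateau, with $\lceil\ell/h\rceil$ steps at rate $h$;
- a decay, with rates $4/(\alpha j)$ for $j=j_0,\dots,n$.

**Algorithm 1 (PulseScale).**

1. If $s\le\delta$, take $\lfloor T/S\rfloor$ steps at rate $s$ and stop.
2. Otherwise set $h=\min\{1,\sqrt{s\delta}\}/(2\beta)$. Set $\ell=\delta^{-2}$ if $s\le1/\delta$, and $\ell=(6/\alpha)\log s$ if $s>1/\delta$.
3. Let $A=\sum_k h_k(s-h_k)$, summed over $\mathrm{ramp}(h,\ell)$. Set $H=\big(s+\sqrt{s^2+4A}\big)/2$.
4. Run the opening list $\mathrm{ramp}(h,(2/\alpha)\log T)$.
5. Repeat the following cycle as often as possible subject to $\tau_N\le T$: one step at rate $H$, then $\mathrm{ramp}(h,\ell)$.

The pulse $H$ is chosen so that

$$\sum_{\text{cycle}}h_k^2=s\sum_{\text{cycle}}h_k . \tag{2}$$

Each cycle therefore advances both clocks by the same amount.

### 3.3 Theoretical results

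Define

$$\bar r^\star(S,\delta)=\min\Big\{S,\ \max\big\{(\delta S)^{1/2}T^{1/4},\ \delta S\big\}\Big\}.$$

Both results below concern the range

$$T^{-1/8}\le\delta\le\delta_0,\qquad 1\le S\le\delta^2T, \tag{3}$$

where $\delta_0>0$ depends only on the problem.

**Theorem 1 (PulseScale preserves the model).** *Given Assumptions 1–3 and (3), PulseScale takes*

$$N\le C\,(1+\delta\log T)\,\frac{T}{\bar r^\star(S,\delta)}$$

*iterations. The factor $1+\delta\log T$ can be dropped when $S\le\sqrt T/\delta$. For every metric $\varphi$,*

$$\big|\mathbb E\varphi(w_N)-\mathbb E\varphi(w^{(1)}_T)\big|\le C_\varphi\,\delta .$$

*The same bound compares $w_t$ with $w^{(1)}_{\lfloor\tau_t\rfloor}$ at every $t\le N$ with $\tau_t\ge\delta T$. The constants do not depend on $T$, $S$ or $\delta$.*

Thus the expected validation curves agree as well as the final models. The next result shows that adaptivity cannot improve the worst-case speed-up.

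**Theorem 2 (Lower bound for learning rate rules).** *There are a problem in $\mathbb R^4$ satisfying Assumptions 1–3, polynomials $\varphi_1,\varphi_2,\varphi_3$, and a constant $c>0$ with the following property. Suppose (3) holds, and a learning rate rule at scale $S$ has integrable $\varphi_i(w_N)$ with*

$$\big|\mathbb E\varphi_i(w_N)-\mathbb E\varphi_i(w_T^{(1)})\big|\le\delta,\qquad i=1,2,3.$$

*Then $\mathbb EN\ge c\,T/\bar r^\star(S,\delta)$.*

The three polynomials record the three sums of §3.1. The proof holds for arbitrarily large steps and does not require the rule to remain in $\mathcal U$.

### 3.4 Practical considerations

PulseScale changes only the learning rate, so it needs no extra memory or communication per step. Unlike AdaScale, it needs a lower bound on $\alpha$ and an upper bound on $\beta$. In the third regime, a pulse can temporarily raise $F$ to order $S/T$, compared with order $\eta$ for the single-batch run. The constants depend on the conditioning and smoothness of the valley. We have not tested the schedule on neural networks.

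## 4 Comparison with AdaScale

Write $\sigma^2=\operatorname{tr}\Sigma$ and $\mu^2=|\nabla F+\eta\nabla G|^2$. We study AdaScale with exact moments at the current iterate:

$$h_t=\eta r_t,\qquad r_t=\frac{\sigma^2(w_t)+\mu^2(w_t)}{\sigma^2(w_t)/S+\mu^2(w_t)} . \tag{4}$$

It runs until $\tau_t\ge T$. The theorem of Johnson et al. averages these moments over trajectories, and their implementation estimates them along one trajectory. Our result concerns (4).

**Theorem 3 (Loss and speed of AdaScale).** *Given Assumptions 1–3, suppose that $w_0\in M$, that $\inf_{\mathcal U}\sigma^2>0$, and that $\partial\Phi\,B=0$ on $M$. Let $\epsilon=S/T+T^{-1/2}$. If $\epsilon$ is below a problem-dependent constant, then (4) satisfies:*

*(i) For all $0\le\tau<\tau'\le T$,*

$$\Bigg|\,\mathbb E\,\frac1T\sum_{t<N:\ \tau\le\tau_t<\tau'}r_t\Big(\frac{F(w_t)}\eta-\frac{\sigma^2(w_t)}4\Big)\Bigg|\le C\sqrt\epsilon .$$

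*(ii) $\mathbb EN\ge c\sqrt T$.*

The condition $\partial\Phi\,B=0$ says that the noise is normal to the floor. It holds for label noise (Li et al., 2022) and at an isolated minimizer.

Part (i) gives a mechanism for the observed alignment of training curves. Averaged over scale-invariant iterations, the height above the floor is $\eta\sigma^2/4$. This is the same function of the current model for $S=1$ and for every $S=o(T)$, including scales at which the steps are unstable.

Part (ii) answers the efficiency question in this setting. At $S=T^{0.9}$, for example, AdaScale needs $\Omega(T^{0.5})$ iterations. PulseScale matches the single-batch model to any fixed accuracy in $O(T^{0.1}\log T)$ iterations.

## 5 Relation to prior work

Linear scaling (Goyal et al., 2017) and its saturation have been studied empirically (McCandlish et al., 2018; Shallue et al., 2019) and through loss bounds (Yin et al., 2018). For smooth convex problems, mini-batch SGD keeps its $T^{-1/2}$ bound up to $S\approx\sqrt T$, and acceleration extends this to $T^{3/4}$ (Dekel et al., 2012; Cotter et al., 2011). Morwani et al. (2026) and Wang et al. (2026) study how momentum moves the critical batch size in regression. Lavie et al. (2026) analyze saturation and the collapse of loss curves for normalized SGD in a random-feature model. These results concern the loss. Ours control all smooth metrics of the model, but they require the separation between steep walls and a nearly flat floor.

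The diffusion that SGD follows along a manifold of minimizers was derived by Li et al. (2022), building on Katzenberger (1991). It was extended to Local SGD by Gu et al. (2023) and to Adam by Li et al. (2025). Cowsik et al. (2022) use momentum to speed up the drift. We take the map $\Phi$ and the limiting diffusion from this line of work. Our comparison argument adapts the weak-error method of Talay and Tubaro (1990) to learning rates that may tend to infinity. Li et al. (2021) gave a necessary condition for linear scaling in terms of the ratio of signal to noise. The identity behind Theorem 3(i) is a non-stationary form of the fluctuation–dissipation relation of Yaida (2019).

Alternating a long step with short stabilizing steps is a known way to exploit a spectral gap (Gear and Kevrekidis, 2003; Oymak, 2021; Kelner et al., 2022; Davis et al., 2024). Wen et al. (2024) relate valley landscapes to warm-up, plateau and decay schedules. Our contributions are to make such cycles reproduce the noise-driven selection of the model, and to determine the resulting trade-off among scale, accuracy and iterations.

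## 6 Discussion

In a smooth PL valley, the critical batch size $\sqrt T$ limits constant learning rates. Under the conditions of Theorem 3, it also limits AdaScale. It does not limit learning rate scaling in general: past a square-root transition, additional workers again give a nearly proportional speed-up, with a worst-case efficiency set by the required accuracy.

We do not know whether the logarithmic term in Theorem 1 is necessary. Theorem 2 does not cover momentum, preconditioning, or learning rates that depend on the current batch, any of which might improve the dependence on $\delta$. It also remains to find the corresponding law when curvatures fill the range between the walls and the floor.

## References

- Blanc, Gupta, Valiant, Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT, 2020.
- Cotter, Shamir, Srebro, Sridharan. Better mini-batch algorithms via accelerated gradient methods. NeurIPS, 2011.
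- Cowsik, Can, Glorioso. Flatter, faster: scaling momentum for optimal speedup of SGD. Preprint, 2022.
- Davis, Drusvyatskiy, Jiang. Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth. Preprint, 2024.
- Dekel, Gilad-Bachrach, Shamir, Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.
- Falconer. Differentiation of the limit mapping in a dynamical system. J. London Math. Soc., 1983.
- Gear, Kevrekidis. Projective methods for stiff differential equations: problems with gaps in their eigenvalue spectrum. SIAM J. Sci. Comput., 2003.
- Goyal et al. Accurate, large minibatch SGD: training ImageNet in 1 hour. Preprint, 2017.
- Gu, Lyu, Huang, Arora. Why (and when) does Local SGD generalize better than SGD? ICLR, 2023.
- Johnson, Agrawal, Gu, Guestrin. AdaScale SGD: a user-friendly algorithm for distributed training. ICML, 2020.
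- Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. Ann. Probab., 1991.
- Kelner, Marsden, Sharan, Sidford, Valiant, Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. COLT, 2022.
- Kloeden, Platen. *Numerical Solution of Stochastic Differential Equations.* Springer, 1992.
- Lavie, Lauditi, Pehlevan. A solvable model of adaptive learning rate rescaling. arXiv:2610.06701, 2026.
- Li, Malladi, Arora. On the validity of modeling SGD with stochastic differential equations. NeurIPS, 2021.
- Li, Wang, Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
- Li, Wen, Lyu. Adam reduces a unique form of sharpness. NeurIPS, 2025.
- McCandlish, Kaplan, Amodei, et al. An empirical model of large-batch training. Preprint, 2018.
- Morwani, Meterez, Nair, Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.
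- Oymak. Provable super-convergence with a large cyclical learning rate. IEEE Signal Process. Lett., 2021.
- Rebjock, Boumal. Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions. Math. Program., 2024.
- Shallue et al. Measuring the effects of data parallelism on neural network training. JMLR, 2019.
- Talay, Tubaro. Expansion of the global error for numerical schemes solving stochastic differential equations. Stoch. Anal. Appl., 1990.
- Wang, Huang, Li, Wang, Wu. Momentum in large-batch training. arXiv:2609.02728, 2026.
- Wen, Li, Wang, Hall, Liang, Ma. Understanding warmup-stable-decay learning rates: a river valley loss landscape perspective. Preprint, 2024.
- Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.
- Yin et al. Gradient diversity: a key ingredient for scalable distributed learning. AISTATS, 2018.

## A Proofs

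We prove two general lemmas in §A.1, and then Theorems 1, 2 and 3 in §§A.2–A.4.

Constants $C,c>0$ may depend on the problem, the test function and the moment order, but never on $T,S,\delta$. We write $\Delta X_t=X_{t+1}-X_t$, use $\mathbb E_t$ for expectation given the past, and use $\|\cdot\|_p$ for the $L^p$ norm. The symbol $P(w)$ denotes a bound of the form $C(1+|w|)^k$. Let $t_*$ be the first time that $w_t\notin\mathcal U$. Before $t_*$, the averaged noise $\bar\xi_t$ has conditional $L^p$ norm at most $C/\sqrt S$.

Along gradient flow, Assumption 1 gives $\frac{d}{dt}\sqrt F\le-\sqrt{\alpha/2}\,|\nabla F|$. Also, $\Phi$ is constant along the flow, and $\hat F$ is nonnegative and $\beta$-smooth. Hence, on $\mathcal U$,

$$|w-\Phi(w)|^2\le2F/\alpha,\qquad \partial\Phi\,\nabla F=0,\qquad |\nabla F|^2\le2\beta F. \tag{5}$$

Halted runs evaluate gradients only in $\mathcal U$. In §§A.1, A.2 and A.4 we therefore replace $F$ by $\hat F$. We also multiply $\nabla G$, $B$ and $\Phi(w)-w$ by a smooth cutoff in $F$ that equals one on $\mathcal U$. These maps are then defined on $\mathbb R^d$ and bounded with all their derivatives.

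### A.1 Key lemmas

Fix a deterministic schedule and $S\le T$. Define an envelope by $\rho_0^2=F(w_0)$ and

$$\rho_{t+1}^2=\gamma_t\rho_t^2+\frac{h_t^2}S+h_t\eta^2,\qquad
\gamma_t=\begin{cases}1-\alpha h_t/2,&h_t\le1/\beta,\\ 3\beta^2h_t^2,&h_t>1/\beta.\end{cases} \tag{6}$$

**Lemma 1.** *Let $Z_t=F(w_t)\mathbf 1\{t<t_*\}$. For every $p\ge2$, we have $\|Z_t\|_p\le C\rho_t^2$.*

*Proof.* Let $t<t_*$, and write $h=h_t$ and $\zeta=\eta\nabla G+\bar\xi_t$. By smoothness,

$$F(w_{t+1})\le F-h\Big(1-\frac{\beta h}2\Big)|\nabla F|^2-h(1-\beta h)\langle\nabla F,\zeta\rangle+\frac{\beta h^2}2|\zeta|^2 .$$

If $h\le1/\beta$, Young's inequality and Assumption 1 bound the right side by

$$(1-\alpha h/2)F-h(1-\beta h)\langle\nabla F,\bar\xi_t\rangle+\beta h^2|\bar\xi_t|^2+Ch\eta^2 .$$

If $h>1/\beta$, then (5) bounds it by $3\beta^2h^2F+\beta h^2|\zeta|^2$. Since $\eta^2\le1/S$, both cases give

$$0\le Z_{t+1}\le\gamma_tZ_t+L_t+R_t .$$

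Here $L_t$ is a martingale difference with $\|L_t\|_p^2\le C\Delta Q_t\|Z_t\|_p$, and $\|R_t\|_p\le C(\Delta Q_t+h_t\eta^2)$.

Put $\Gamma_k=\prod_{k<j<t}\gamma_j$. Unrolling the recursion and applying Burkholder's inequality gives

$$\|Z_t\|_p\le C\rho_t^2+C\Big(\sum_{k<t}\Gamma_k^2\,\Delta Q_k\,\|Z_k\|_p\Big)^{1/2}.$$

By (6) and $\gamma_k\ge1/2$, we have $\Gamma_k\rho_k^2\le2\rho_t^2$ and $\sum_k\Gamma_k\Delta Q_k\le\rho_t^2$. If $\|Z_k\|_p\le K\rho_k^2$ for all $k<t$, it follows that $\|Z_t\|_p\le C(1+\sqrt K)\rho_t^2$. Induction closes for a large constant $K$. ∎

Let $Y$ solve

$$dY=\Big(-\partial\Phi\,\nabla G+\tfrac12\partial^2\Phi[\Sigma]\Big)(Y)\,d\theta+(\partial\Phi\,B)(Y)\,d\mathbf W_\theta ,$$

where $\mathbf W$ is a Brownian motion. For a metric $\varphi$, let $u(\theta,y)=\mathbb E[\varphi(Y_\theta)\mid Y_0=y]$. We use the following standard fact (Kloeden and Platen, 1992, §4.8). When the coefficients are smooth with bounded derivatives, $u$ is smooth on $[0,1]\times\mathbb R^d$, its derivatives have polynomial growth, and it solves the Kolmogorov backward equation.

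Call a schedule **$\delta$-regular** if $D_N\le1$ and

$$\max_t\{\Delta D_t,\ \Delta Q_t,\ |Q_t-D_t|\}\le C\delta^2,\qquad
\sum_th_t^2\rho_t^2\le C\delta,\qquad
\sum_t(\Delta D_t+\Delta Q_t)\rho_t\le C\delta . \tag{7}$$

**Lemma 2.** *Let $0<\delta\le1$. A $\delta$-regular schedule satisfies $\Pr(t_*\le N)\le C\delta$. For every metric $\varphi$ and every $K\le N$,*

$$\big|\mathbb E\varphi(w_K)-u(D_K,\Phi(w_0))\big|\le C(\delta+\rho_K).$$

*Proof.* **Moments.** Lemma 1 and (5) give

$$\|\Delta w_t\|_p\le C\big(h_t\rho_t+\Delta D_t+\sqrt{\Delta Q_t}\big). \tag{8}$$

For $t<t_*$, we have $\Delta\Phi(w_t)=-h_t\partial\Phi\,\bar\xi_t+O(\Delta D_t+|\Delta w_t|^2)$. Burkholder's inequality, (7) and (8) give $\|\Phi(w_t)\|_p\le C$. Since $\Phi(w)-w$ is bounded, $\|w_t\|_p\le C$ for every $p$. Hölder's inequality therefore lets us absorb factors $P(w_t)$ and $P(w_{t+1})$ when applying Lemma 1 or (8).

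**One step.** Put $\mathcal A=-\nabla G\cdot\nabla$ and $\mathcal B=\frac12\operatorname{tr}(\Sigma\nabla^2)$. Let $U(\theta,w)$ be smooth, with derivatives of polynomial growth. On $\{t<t_*\}$, Taylor's formula gives

$$\mathbb E_t\Delta U(D_t,w_t)=-h_t\nabla U\cdot\nabla F+\Delta D_t(\partial_\theta+\mathcal A)U+\Delta Q_t\,\mathcal BU+R_t . \tag{9}$$

Up to polynomial factors, the second-order terms in $R_t$ are bounded by $h_t^2|\nabla F|^2+\Delta D_t^2$, and the third-order remainder by $|\Delta w_t|^3+\Delta D_t^3$. By (7), $h_t\rho_t\le C$ and $\sqrt{\Delta Q_t}\le C\delta$. Thus (8) gives

$$\sum_t\mathbb E\big[|R_t|;\,t<t_*\big]\le C\sum_t\big(h_t^2\rho_t^2+\delta(\Delta D_t+\Delta Q_t)\big)\le C\delta . \tag{10}$$

**Halting.** Let $\chi$ be smooth and nondecreasing, zero on $[0,F_0/2]$ and one on $[F_0,\infty)$. Apply (9) to $U=\chi(F)(1+|\Phi|^2)^k$. This function vanishes at $w_0$ and has $\nabla U\cdot\nabla F\ge0$ on $\mathcal U$. Also, $|\mathcal AU|+|\mathcal BU|\le\sqrt F\,P(w)$. Summing, and using Lemma 1, (7) and (10), we obtain

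$$\mathbb E\big[P(w_{t_*});\,t_*\le N\big]\le C\delta . \tag{11}$$

This includes the first claim.

**Comparison.** Now take

$$U(\theta,w)=u(D_K-\theta,\Phi(w)),\qquad V(\theta,w)=(\mathcal BU)(\theta,\Phi(w)).$$

Both have gradients orthogonal to $\nabla F$ on $\mathcal U$. The backward equation and the chain rule give $(\partial_\theta+\mathcal A+\mathcal B)U=0$ on $M$. By (5), on $\mathcal U$,

$$|(\partial_\theta+\mathcal A+\mathcal B)U|+|\mathcal BU-V|\le\sqrt F\,P(w). \tag{12}$$

We correct for the gap between the clocks by setting

$$X_t=U(D_t,w_t)-(Q_t-D_t)V(D_t,w_t).$$

On $\{t<t_*\}$, (9) gives

$$\begin{aligned}\mathbb E_t\Delta X_t={}&\Delta D_t(\partial_\theta+\mathcal A+\mathcal B)U+(\Delta Q_t-\Delta D_t)(\mathcal BU-V)\\&+R_t-(Q_{t+1}-D_{t+1})\,\mathbb E_t\Delta V(D_t,w_t).\end{aligned}$$

Take expectations and sum. The first two terms contribute $O(\delta)$ by (12), Lemma 1 and (7). The third does so by (10). The last contributes $O(\delta^2)$, by (7) and by (9) applied to $V$.

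After halting, $|\Delta X_t|\le(\Delta D_t+\Delta Q_t)P(w_{t_*})$, which contributes $O(\delta)$ by (11). Hence $|\mathbb EX_K-X_0|\le C\delta$.

Finally, $X_0=u(D_K,\Phi(w_0))$ and $\mathbb EX_K=\mathbb E\varphi(\Phi(w_K))+O(\delta^2)$. Replacing $\Phi(w_K)$ by $w_K$ costs $O(\rho_K+\delta)$, by (5), Lemma 1 and (11). ∎

### A.2 Proof of Theorem 1

We show that the schedule is $\delta$-regular, that $D_N\ge1-C\delta^2$, and that $\rho_t\le C\delta$ whenever $D_t\ge\delta$. Throughout, $\delta_0$ is sufficiently small. Condition (3) gives $\eta\le\delta^4$ and $\eta^2\le\delta^2/S$.

**Linear scaling ($s\le\delta$).** Here $\Delta D_t=\Delta Q_t=S/T\le\delta^2$, and (6) gives

$$\rho_t^2\le F(w_0)e^{-\alpha st/2}+C\eta .$$

Thus $\sum h_t^2\rho_t^2\le Cs$ and $\sum(\Delta D_t+\Delta Q_t)\rho_t\le C\sqrt\eta$. If $D_t\ge\delta$, then $st\ge\delta\sqrt T$, so $\rho_t^2\le C\eta$. All three properties hold, and $N\le T/S$.

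This case includes the single-batch run. The same estimates show that the single-batch run is $\sqrt\eta$-regular.

**One ramp.** From now on let $s>\delta$. Suppose that $\mathrm{ramp}(h,\ell)$ starts with $\rho^2=x$. We claim

$$\begin{gathered}\max\rho^2\le x+\frac CS,\qquad \rho^2_{\rm end}\le xe^{-\alpha\ell/2}+\frac{C\delta}S,\\
\sum_{\rm ramp}h_k^2\rho_k^2\le C\Big(\delta x+\frac{1+\ell h^2}S+\ell\eta^2\Big).\end{gathered} \tag{13}$$

All rates in the ramp are at most $1/\beta$. The recursion (6) is linear, so we treat its three sources separately.

1. *The initial value.* Before the warm-up step with index $j$, its contribution to $\rho^2$ is $x\prod_{j<i\le n}(1-2/i)\le xj^2/n^2$. It therefore contributes at most $Cx/n$ to the sum during warm-up. What remains is at most $C\delta^2x$. Its later contribution to $\sum h_k\rho_k^2$ telescopes to $O(\delta^2x)$. The plateau multiplies it by at most $e^{-\alpha\ell/2}$.

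2. *The terms $h_k^2/S$.* Their contribution to $\rho^2$ never exceeds $2/(\alpha\beta S)$. Since $\sum j^{-2}<\infty$, they add $O(1/S)$ to the sum during warm-up and decay. After $k$ plateau steps their contribution is at most $C\big((1-\alpha h/2)^k+h\big)/S$, so the plateau adds $O((1+\ell h^2)/S)$. At the end of the decay, their contribution to $\rho^2$ is at most
$$\frac C{Sn^2}+\sum_{j=j_0}^n\frac C{Sj^2}\cdot\frac{j^2}{n^2}\le\frac{C\delta}S .$$

3. *The terms $h_k\eta^2$.* Their contribution to $\rho^2$ never exceeds $2\eta^2/\alpha\le C\delta/S$. They add $O((1+\ell)\eta^2)$ to the sum.

This proves (13).

**The opening ramp.** We have $1/S=\eta/s\le\eta/\delta$ and $h^2/S\le\delta\eta$. Apply (13) with $x=F(w_0)$ and duration $(2/\alpha)\log T$. The envelope stays bounded, it ends with $\rho^2\le C\delta/S$, and $\sum h_k^2\rho_k^2\le C\delta$. Each clock advances by at most $C\eta\delta^{-1}\log T$, which is $O(\delta^2)$ by (3).

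**The size of a cycle.** The rates in $\mathrm{ramp}(h,\ell)$ sum to $\ell+O(\log n)\asymp\ell$. Also, $h\le s/2$ and $s\ell\ge c/\delta$. Therefore $s\ell/2-C\le A\le Cs\ell$, and so $A\asymp s\ell$. It follows that

$$H\ge s,\qquad H^2\asymp s(s+\ell),\qquad H^2\ge c/\delta .$$

By (2), a cycle advances both clocks by the same amount $\varepsilon$, where

$$\varepsilon\asymp\eta(s+\ell)\asymp H^2/S,\qquad \varepsilon\le C\delta^2 .$$

We also have $H^2e^{-\alpha\ell/2}\le C\delta$. Indeed, the left side is at most $C\delta^{-3}e^{-\alpha/(2\delta^2)}$ when $s\le1/\delta$, and at most $Cs^2s^{-3}$ otherwise.

**The distortion of a cycle.** Suppose that a cycle starts with $\rho^2\le1/S$. After the pulse, (6) gives $\rho^2\le CH^2/S$. By (13), the cycle ends with $\rho^2\le C\delta/S\le1/S$. By induction, every cycle starts with $\rho^2\le C\delta/S$, and $\rho^2\le C\varepsilon$ throughout the cycles.

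The pulse contributes at most $CH^2\delta/S\le C\delta\varepsilon$ to $\sum h_k^2\rho_k^2$. By (13), the ramp contributes at most the same order, because

$$\frac1S\le\frac{C\varepsilon}{H^2}\le C\delta\varepsilon,\qquad \frac{\ell h^2}S\le\delta\eta\ell\le C\delta\varepsilon,\qquad \ell\eta^2\le C\eta\varepsilon .$$

There are at most $1/\varepsilon$ cycles. This establishes (7) and the other two properties.

**The models agree.** Apply Lemma 2 to PulseScale and to the single-batch run. The function $\theta\mapsto u(\theta,\Phi(w_0))$ is Lipschitz, and $D_t=\tau_t/T$. Both comparisons in the theorem follow.

**The number of iterations.** The cycles use at most $C(1/\delta+\ell/h)/\varepsilon$ steps, and the opening ramp uses at most $C(1/\delta+h^{-1}\log T)$.

If $\delta<s\le1/\delta$, the total is at most

$$\frac C{\eta h}\le\frac{CT}{(\delta S)^{1/2}T^{1/4}} .$$

If $s>1/\delta$, we use $\log T=2\log s+2\log(T/S)$ to absorb the opening ramp. The total is at most

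$$C\,\frac TS\Big(\frac1\delta+\log s\Big)\le C(1+\delta\log T)\frac T{\delta S}.\qquad∎$$

### A.3 Proof of Theorem 2

**The problem.** Let $\lambda:\mathbb R\to[1,3]$ be smooth with bounded derivatives, with $\lambda(b)=1+1/b$ for $b\ge1$. Write $w=(a,b,z,v)$ and start at $w_0=(0,1,0,0)$. For a uniform random sign $x$, take the batch loss

$$\tfrac12\lambda(b)a^2-\eta v+x(a+z).$$

Thus $F=\lambda(b)a^2/2$, $G=-v$ and $\xi=x(1,0,1,0)$. Assumptions 1 and 3 hold with $\alpha=F_0=1$.

The map $\Phi$ sets $a$ to zero and moves $b$ along the vector field $-\lambda'/(2\lambda)$ for time $a^2/2$. Since $|a|<2$ on $\{F<2\}$, Assumption 2 holds too.

Let $\bar x_t$ be the average of $S$ signs. Under any learning rate rule, $b_t\ge1$ and

$$\Delta a_t=-h_t(\lambda(b_t)a_t+\bar x_t),\quad \Delta b_t=\frac{h_ta_t^2}{2b_t^2},\quad \Delta z_t=-h_t\bar x_t,\quad \Delta v_t=\eta h_t .$$

Put $\psi(b)=\frac43b^3+2b^2$ and choose

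$$\varphi_1=v,\qquad\varphi_2=z^2,\qquad\varphi_3=a^2+\psi(b)-z^2 .$$

**What the metrics record.** We have $v_N=D_N$ and $\mathbb Ez_N^2=\mathbb EQ_N$. On $[1,\infty)$, the function $\psi$ is convex and $\psi'=4b^2\lambda$. Hence $\Delta\psi(b_t)\ge2h_t\lambda a_t^2$, which gives

$$\mathbb E_t\,\Delta\big(a_t^2+\psi(b_t)\big)\ge h_t^2\lambda^2a_t^2+h_t^2/S .$$

The process $a_t^2+\psi(b_t)$ is nonnegative and its terminal value is integrable, so we may sum this inequality. Since $\lambda\ge1$,

$$\mathbb E\varphi_3(w_N)-\varphi_3(w_0)\ge\mathbb E\sum_{t<N}h_t^2a_t^2 .$$

Now consider the single-batch run. By Lemma 2 it halts with probability $O(\sqrt\eta)$. Thus $\mathbb E\varphi_1(w_T^{(1)})\ge1-C\sqrt\eta$ and $\mathbb E\varphi_2(w_T^{(1)})\le1$.

Before this run halts, the Taylor remainder in $\Delta\psi$ is at most $Cb_t(\Delta b_t)^2\le C\eta^2a_t^2$. So $\mathbb E_t\Delta\varphi_3\le C\eta^2a_t^2$, and Lemma 1 gives $\mathbb E\varphi_3(w_T^{(1)})\le\varphi_3(w_0)+C\eta$.

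Since $\sqrt\eta\le\delta^2$, a rule as in the theorem must satisfy

$$\mathbb E\sum_{t<N}h_t\ge\frac{\sqrt T}2,\qquad \mathbb E\sum_{t<N}h_t^2\le2S,\qquad \mathbb E\sum_{t<N}h_t^2a_t^2\le2\delta,\qquad \mathbb Ea_N^2\le6. \tag{14}$$

Write $\bar N=\mathbb EN$. The first two bounds and Cauchy–Schwarz give

$$\bar N\ge\frac T{8S}. \tag{15}$$

**The cost of returning to the floor.** Set $y_t=\sqrt S\,a_t$ and $\zeta_t=\sqrt S\,\bar x_t$. Then $\Delta y_t=-h_t\lambda y_t-h_t\zeta_t$, with $\lambda\le2$. The variable $\zeta_t$ is symmetric, with variance one and fourth moment at most three. By the Paley–Zygmund inequality, $\Pr(|\zeta_t|\ge1/2)\ge3/16$.

Let

$$p=\frac{\sqrt T}{4\bar N},\qquad m=\min\{p,1\},\qquad V(y)=\sqrt{m+y^2}.$$

The function $V$ is convex and 1-Lipschitz, and $V''\ge c/\sqrt m$ on $[-2\sqrt m,2\sqrt m]$. For $y^2\le m$ it follows that

$$\tfrac12\big(V(y+k)+V(y-k)\big)-V(y)\ge c\min\{k^2/\sqrt m,\ |k|\}.$$

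For $|k|\le\sqrt m$ this uses the bound on $V''$, and convexity in $k$ extends it to all $k$. For every other $y$, the left side is nonnegative. Consequently,

$$\mathbb E_t\Delta V(y_t)\ge-2h_t|y_t|+c\min\{h_t^2/\sqrt m,\ h_t\}\,\mathbf 1\{y_t^2\le m\}.$$

We deduce, for $t<N$ and a constant $0<c\le1$, that

$$\mathbb E_t\Delta V(y_t)+3h_t|y_t|\ge c\sqrt m\,(h_t-p). \tag{16}$$

There are three cases.

- If $h_t<p$, the left side is nonnegative and the right side is negative.
- If $y_t^2>m$, the left side is at least $h_t\sqrt m$.
- If $h_t\ge p$ and $y_t^2\le m$, then $\min\{h_t^2/\sqrt m,h_t\}\ge h_t\sqrt m$.

Sum (16). By (14) and Cauchy–Schwarz,

$$\frac c4\sqrt{mT}\le\mathbb E|y_N|+3\,\mathbb E\sum_{t<N}h_t|y_t|\le\sqrt{6S}+3\sqrt{2\delta S\bar N}.$$

By (3) and (15), $\delta\bar N\ge1/8$. Therefore $mT\le C\delta S\bar N$.

If $p\ge1$, this gives $\bar N\ge cT/(\delta S)$. If $p<1$, it gives $\bar N^2\ge cT^{3/2}/(\delta S)$. In either case,

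$$\bar N\ge\frac{cT}{\max\{(\delta S)^{1/2}T^{1/4},\ \delta S\}} .$$

Combining this with (15) proves the theorem. ∎

### A.4 Proof of Theorem 3

All sums run over $t<N$, where $N\le T$ accounts for halting. Write $F_t=F(w_t)$. From (4) and $r_t\le S$,

$$\mathbb E_t|\Delta w_t|^2=\Delta D_t(\sigma^2+\mu^2),\qquad \Delta Q_t\le\Delta D_t\le\epsilon,\qquad h_t\mu^2\le C\eta . \tag{17}$$

In particular, $\mathbb E_t|\Delta w_t|^k\le C\Delta D_t^{k/2}$ for $k\ge2$, and $D_N\le1+\epsilon$.

**Confinement.** The Hessian of $F^2$ has norm at most $6\beta F$. Along a step, $F\le2F_t+\beta|\Delta w_t|^2$. Taylor's formula and Assumption 1 give

$$\mathbb E_t\Delta(F_t^2)\le-4\alpha h_tF_t^2+C\Delta D_t(F_t+\epsilon)\le-2\alpha h_tF_t^2+C\epsilon\,\Delta D_t .$$

The second step uses Young's inequality, $\Delta D_t=\eta h_t$ and $\eta\le\epsilon$. Hence, for every stopping time $K\le N$,

$$\mathbb EF_K^2+\mathbb E\sum h_tF_t^2\le C\epsilon . \tag{18}$$

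The halting probability is therefore $O(\epsilon)$, and $\mathbb ED_N\ge1-C\epsilon$. Also, $\mathbb E\sum\Delta D_tF_t^2\le C\epsilon^2$. Put $e_t=\Delta D_t(\sqrt\epsilon+\sqrt{F_t})$. Hölder's inequality gives

$$\mathbb E\sum e_t\le C\sqrt\epsilon . \tag{19}$$

**Part (i).** Let $W(w)=\frac12|w-\Phi(w)|^2$, so that $W\le CF$. By (5) and Taylor expansion at $\Phi(w)$, on $\mathcal U$,

$$\nabla W\cdot\nabla F=(w-\Phi(w))\cdot\nabla F=2F+O(F^{3/2}),$$

$$\nabla^2W=(I-\partial\Phi)^\top(I-\partial\Phi)+O(\sqrt F).$$

Since $\partial\Phi\,B$ vanishes on $M$, it is $O(\sqrt F)$. Together with $\partial\Phi\,\nabla F=0$, this gives $\mathbb E_t|\partial\Phi\,\Delta w_t|^2\le C\Delta D_t(\epsilon+F_t)$. Using (17) and $\mu^2\le C(F+\eta^2)$, we get

$$\mathbb E_t\big[\Delta w_t^\top\nabla^2W\,\Delta w_t\big]=\sigma^2\Delta D_t+O(e_t). \tag{20}$$

Therefore

$$\mathbb E_t\Delta W(w_t)=-2h_tF_t+\tfrac12\sigma^2\Delta D_t+O\big(h_tF_t^{3/2}+e_t\big). \tag{21}$$

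Sum (21) over the whole run and use $F^{3/2}\le\sqrt\epsilon\,F+F^2/\sqrt\epsilon$. For small $\epsilon$, (18) and (19) give $\mathbb E\sum h_tF_t\le C$. It follows that $\mathbb E\sum h_tF_t^{3/2}\le C\sqrt\epsilon$.

Now sum (21) over the stated window, whose endpoints are stopping times. The boundary terms are $O(\sqrt\epsilon)$ by (18). Thus

$$\Big|\mathbb E\sum_{\tau\le\tau_t<\tau'}\big(h_tF_t-\tfrac14\sigma^2(w_t)\Delta D_t\big)\Big|\le C\sqrt\epsilon .$$

Since $\Delta D_t=\eta h_t=r_t/T$, this is (i).

**Part (ii).** By (5), $F-\alpha W$ is nonnegative on $\mathcal U$ and vanishes on $M$. Hence $\nabla^2F\succeq\alpha\nabla^2W$ on $M$, and

$$\nabla^2F\succeq\alpha\nabla^2W-C\sqrt F\,I\quad\text{on }\mathcal U .$$

By (17), $h_t\nabla F\cdot(\nabla F+\eta\nabla G)\le C\eta+Ce_t$. Taylor's formula and (20) now give

$$\mathbb E_t\Delta F_t\ge-C\eta+\tfrac\alpha2\sigma^2\Delta D_t-Ce_t .$$

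Sum over the run, and apply (18), (19) and the lower bound on $\sigma^2$. We obtain $C\eta\,\mathbb EN\ge c-C\sqrt\epsilon$. For small $\epsilon$, this gives $\mathbb EN\ge c\sqrt T$. ∎
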